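# Hop guarantees for relaxations of the hop-constrained survivable network design problem

Claude

*Autonomous unpublished manuscript*

The layered formulation of Botton, Fortz, Gouveia and Poss asks for $K$ edge-disjoint paths with at most $L$ edges between given pairs of nodes. Its Benders reformulation treats the flow variables as continuous, so it may accept a design that has no such paths. We ask how many hops an accepted design may need in order to carry $K$ edge-disjoint paths. Our main result concerns an intermediate model, in which only the total flow of each commodity on each arc, summed over the layers, must be integer. For this model $O(L^4)$ hops suffice whatever the value of $K$, and $O(L^3)$ suffice when the flow is acyclic. No bound $O(L)$ holds uniformly in $K$: when $K\ge L$, some designs need $\Omega(L\log\log L)$ hops. With continuous flows, a guarantee independent of $K$ exists if and only if $L\le 4$. Ten hops suffice for $L=4$, while the worst case is $\Theta(KL)$ for every $L\ge5$.

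*Key words:* survivable network; edge-disjoint paths; hop constraints; Benders decomposition; flow decomposition

## 1. Introduction

A survivable network must offer each demand several routes, and all of them must be short. The first requirement is commonly modelled by asking for $K$ edge-disjoint paths, and the second by allowing each path at most $L$ edges (hops). Botton et al. (2013) formulate the resulting design problem with the layered graphs of Gouveia (1998). To apply Benders decomposition, they drop the integrality of the flow variables. They prove that the feasible designs are unchanged when $L\le3$ and when $(K,L)=(2,4)$. In general, their algorithm checks each candidate design with an integer program and discards it if the check fails.

This raises a question that does not seem to have been studied. *By how much can a design that satisfies all Benders cuts miss the hop limit, and how much integrality must be restored to keep this error from growing with $K$?*

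Earlier comparisons of fractional and integer hop-constrained flows keep $L$ fixed and give up paths. Maximizing the number of edge-disjoint paths with at most $L$ edges is NP-hard for $L\ge5$ (Itai et al., 1982). For $L=4$ it is APX-complete and approximable within a factor 2 (Bley and Neto, 2010). Baier et al. (2010) and Mahjoub and McCormick (2010) study the corresponding integrality gaps. For a survivable network, however, giving up paths means tolerating fewer failures.

When all $K$ paths must be kept, the general tool is a minimum cost flow, as used by Li et al. (1990) for the min-max disjoint paths problem. It yields paths with at most $KL$ hops. Bhaskar et al. (2025) approximate the min-max problem within a factor $O(\log K)$ in series-parallel digraphs. Closest to our main result, Pieńkosz and Kołtyś (2015) decompose a given integer flow into integer path flows so as to minimize the longest path. They prove strong NP-hardness and analyze two algorithms. We know of no earlier bound, independent of the flow value, that relates this optimum to the best fractional decomposition in general graphs.

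In this paper we give such a bound. We keep the layered flow variables continuous, and require only that their sum over the layers be integer on each arc. We prove that every design of this model contains $K$ edge-disjoint paths with at most $168L^4$ hops, and at most $12L^3$ hops if the flow is acyclic. Neither bound depends on $K$ or on the graph. We also show that $\Omega(L\log\log \min(K,L))$ hops may be necessary. The exact growth between these bounds remains open.

We then turn to the Benders cuts alone. They guarantee ten hops for $L=4$ and every $K$. For every $L\ge5$, their worst case is of the same order as the trivial bound $KL$.

Section 2 defines the models. Section 3 studies integer arc totals, and Section 4 studies continuous flows.

## 2. Problem description

Let $G=(V,E)$ be a simple undirected graph and let $K,L\ge2$. A *design* is a vector $Z\in\{0,1\}^{E}$, which we identify with the subgraph it selects. Once $Z$ is fixed the commodities are independent, so we consider a single one, with origin $o$ and destination $d$.

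The layered graph has $L+1$ layers. The first contains $o$, the last contains $d$, and each of the others contains a copy of $V\setminus\{o\}$. For each orientation $(i,j)$ of an edge, with $i\ne d$, an arc joins the copy of $i$ in layer $l$ to the copy of $j$ in layer $l+1$ whenever both exist. Consecutive copies of $d$ are also joined. Thus flow that has reached $d$ stays there. Let $U^l_{ij}\ge0$ be a flow of value $K$ from the first layer to the last, and impose

$$
X_{ij}+X_{ji}\le Z_{ij},\quad ij\in E,\qquad\text{where } X_{ij}=\sum_{l=1}^{L}U^l_{ij}. \tag{1}
$$

We call $X_{ij}$ the *arc total* of $(i,j)$. We consider three models, all minimizing the cost of $Z$.

| Model | Integrality imposed on the flow | Feasible designs |
|---|---|---|
| $(P)$ | all $U^l_{ij}$ | $\mathcal Z_i$ |
| $(P'')$ | the arc totals $X_{ij}$ | $\mathcal Z_a$ |
| $(P')$ | none | $\mathcal Z_c$ |

Models $(P)$ and $(P')$ are those of Botton et al. (2013), and $\mathcal Z_c$ consists of the designs that satisfy all their Benders cuts. Clearly $\mathcal Z_i\subseteq\mathcal Z_a\subseteq\mathcal Z_c$.

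The *hop guarantee* $h_c(K,L)$ is the least $H$ such that, in every graph, every design of $\mathcal Z_c$ contains $K$ edge-disjoint $od$-paths with at most $H$ edges each. We define $h_a(K,L)$ in the same way from $\mathcal Z_a$. Then

$$
h_a(K,L)\le h_c(K,L)\le KL. \tag{2}
$$

Indeed, give unit capacity and unit cost to both orientations of each edge of the design. The flow $X$ has value $K$ and cost at most $KL$. An integer minimum cost flow of value $K$ is acyclic, so it consists of $K$ edge-disjoint paths with at most $KL$ edges in total.

Decomposing $U$ into paths of the layered graph gives $od$-walks $W$ in $G$, each with at most $L$ arcs. They have weights $x_W>0$ that add up to $K$. The total weight on an arc, counted with multiplicity, is its arc total. Conversely, any such family of walks that respects (1) defines a feasible $U$. A *trail* is a walk that repeats no arc.

An *$od$-cut* is the set of edges between a node set containing $o$ and its complement, which contains $d$. We call a design *tight* if each of its edges lies in an $od$-cut of the design with exactly $K$ edges.

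## 3. Integer arc totals

A *unit flow of value $K$* is a digraph in which $K$ arcs leave $o$, no arc enters $o$ or leaves $d$, and every other node has equal indegree and outdegree. In a solution of $(P'')$, the arcs with $X_{ij}=1$ form a unit flow $D$ of value $K$. By (1), arc-disjoint paths of $D$ are edge-disjoint paths of the design.

### 3.1 Rerouting along short trails

At each node of $D$ other than $o$ and $d$, pair the entering arcs with the leaving arcs in an arbitrary way. Following the pairs partitions the arcs into $K$ $od$-trails and some closed trails. We call all of these *lines*. A *turn* of a trail consists of two consecutive arcs that are not paired.

The lines may be very long. A short $od$-trail that meets a long one can be used to cut it in two, by exchanging their final parts. The next lemma shows that enough of these exchanges can be made simultaneously, provided that short trails meet the lines often.

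**Lemma 1.** *Let $\mathcal R$ be a family of arc-disjoint $od$-trails of $D$, each with at most $\lambda$ arcs and at most $j$ turns, where $j\ge1$. Assume that no line has more than $n$ consecutive arcs outside the trails of $\mathcal R$. Then $D$ contains $K$ arc-disjoint $od$-paths with at most $(2j-1)n+2\lambda$ arcs each.*

*Proof.* Delete the arcs of $\mathcal R$. What remains is a unit flow of value $K-|\mathcal R|$.

Call a remaining arc $e$ a *break* if its successor $f$ on its line has been deleted, and assign $e$ to the trail $R\in\mathcal R$ that contains $f$. The tail of $f$ is not $o$, so some arc precedes $f$ on $R$. This arc is not $e$, so it forms a turn with $f$. Distinct breaks give distinct turns. Hence at most $j$ breaks are assigned to each $R$, and $R$ visits the head of each of them.

At every node, as many remaining entering arcs as remaining leaving arcs have lost their partners. Pair them arbitrarily, and keep the other pairs. We obtain $K-|\mathcal R|$ $od$-trails, together with closed trails that we discard. Each of these $od$-trails follows a line until it has traversed a break. Its breaks therefore divide it into runs of at most $n$ arcs.

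Along each of these trails, divide the breaks into groups of exactly $j$ consecutive breaks, leaving fewer than $j$ over at the end. Any $g$ groups contain $gj$ breaks, which are assigned to at least $g$ members of $\mathcal R$. By Hall's theorem, we can select one break in each group so that the selected breaks are assigned to distinct members of $\mathcal R$.

Cut the trails just after the selected breaks. Each piece contains at most $2j-2$ unselected breaks, so it has at most $(2j-1)n$ arcs. For each selected break $e$, split its trail $R\in\mathcal R$ at a visit to the head of $e$. Append the final part of $R$ to the piece that ends with $e$, and put the initial part of $R$ in front of the next piece.

Every piece has now become an $od$-trail with at most $(2j-1)n+2\lambda$ arcs. Each selected break creates one more piece and uses up one member of $\mathcal R$. Together with the unused members, we therefore have $K$ arc-disjoint $od$-trails. Each of them contains an $od$-path. □

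### 3.2 Upper bound

We obtain $\mathcal R$ from the following theorem. The idea of verifying its hypothesis with a fractional solution is taken from the work of Asadpour et al. (2012) on fair allocation.

**Theorem** (Haxell, 1995). *Let $\mathcal F_1,\dots,\mathcal F_N$ be finite families of nonempty sets of size at most $r$. Assume that, for each nonempty $I\subseteq\{1,\dots,N\}$, every set that meets all members of $\bigcup_{i\in I}\mathcal F_i$ has more than $(2r-1)(|I|-1)$ elements. Then one can choose a member of each family so that the chosen sets are pairwise disjoint.*

The usual statement has sets of size exactly $r$. The form above follows by padding each set with new elements of its own.

Fix a first arc on each closed line. For an integer $m$, divide each line, starting from its first arc, into *$m$-blocks* of exactly $m$ consecutive arcs and one remainder of fewer than $m$ arcs. A run of consecutive arcs that contains no whole block lies within two partial blocks and one remainder. Hence:

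$$
\text{if an arc set meets every $m$-block, each run of a line that avoids it has fewer than $3m$ arcs.} \tag{3}
$$

**Lemma 2.** *For each $2L^2$-block $\beta$, one can choose a walk $W_\beta$ of the decomposition of $U$ that contains an arc of $\beta$, so that the chosen walks are pairwise arc-disjoint.*

*Proof.* Let $\mathcal F_\beta$ consist of the arc sets of the walks that meet $\beta$, and let $I$ be a nonempty set of blocks. These blocks contain $2L^2|I|$ arcs, each with arc total 1. A walk $W$ contributes at most $Lx_W$ to the sum of these totals. So the walks that meet a block of $I$ have total weight at least $2L|I|$.

The walks through any one arc have total weight at most 1. At least $2L|I|$ arcs are therefore needed to meet all those walks, and Haxell's theorem applies with $r=L$. □

If $D$ is acyclic, these walks are paths and can be used in Lemma 1. Otherwise a walk may repeat an arc, and shortening it may remove its visit to the block. In that case we build each trail from two different walks.

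**Lemma 3.** *There is a family of arc-disjoint $od$-trails of $D$, each with at most $6L^2+2L$ arcs and at most $2L$ turns, whose union meets every $14L^3$-block.*

*Proof.* Mark the arcs of the walks chosen in Lemma 2. Each marked arc belongs to exactly one chosen walk. A *bridge* is a run of a line whose inner arcs are unmarked, and whose first and last arcs are marked and belong to different chosen walks. By (3), a bridge has fewer than $6L^2$ inner arcs. A marked arc is an end of at most two bridges, so each chosen walk is involved in at most $2L$ bridges.

A $14L^3$-block $B$ consists of $7L$ consecutive $2L^2$-blocks. In each such block $\beta$, fix an arc $e_\beta$ of $W_\beta$. For consecutive blocks $\beta,\beta'$ we have $W_\beta\ne W_{\beta'}$, so the run from $e_\beta$ to $e_{\beta'}$ contains a bridge. Thus $B$ contains at least $7L-1$ bridges.

Let $\mathcal F_B$ consist of the pairs of walks involved in the bridges of $B$. For a nonempty set $I$ of $14L^3$-blocks, the number of walks needed to meet all their pairs is at least

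$$
\frac{7L-1}{2L}\,|I|\ \ge\ \frac{13}{4}\,|I|.
$$

By Haxell's theorem with $r=2$, we can select a bridge in each $B$ so that no walk is involved in two selected bridges.

Consider a selected bridge with first arc $e$ in $W$ and last arc $e'$ in $W'$. The part of $W$ before the first occurrence of $e$ contains a path from $o$ to the tail of $e$. The part of $W'$ after the last occurrence of $e'$ contains a path from the head of $e'$ to $d$. Each of these paths has at most $L-1$ arcs. Joining them by the bridge gives a trail, because $W$ and $W'$ are arc-disjoint and the inner arcs of the bridge are unmarked. This trail has at most $6L^2+2L$ arcs. It has no turn inside the bridge, hence at most $2L$ turns.

Different selected bridges involve different walks and lie in different blocks, so their trails are arc-disjoint. □

Lemmas 1, 2 and 3 give our main result.

**Proposition 1.** *For all $K$ and $L$, we have $h_a(K,L)\le168L^4$. If a solution of $(P'')$ has an acyclic digraph $D$, its design contains $K$ edge-disjoint $od$-paths with at most $12L^3$ edges each.*

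*Proof.* If $D$ is acyclic, apply Lemma 1 to the paths of Lemma 2. We can take $j=\lambda=L$ and, by (3), $n=6L^2$. The bound is $(2L-1)6L^2+2L\le12L^3$.

In general, apply Lemma 1 to the trails of Lemma 3, with $j=2L$, $\lambda=6L^2+2L$ and $n=42L^3$. The bound is $(4L-1)42L^3+12L^2+4L\le168L^4$. □

We have not optimized the constants, and these bounds improve on (2) only when $K$ is large compared with $L$.

For each fixed $L$, the paths can be computed from $U$ in polynomial time. Indeed, for fixed $r$ and $\varepsilon>0$, Annamalai (2018) finds the sets in Haxell's theorem in polynomial time when the hypothesis holds with $2r-1+\varepsilon$ in place of $2r-1$. Both of our applications satisfy this with $\varepsilon=1/4$.

Proposition 1 can be applied to each commodity separately. For any set of commodities, an optimal design of $(P'')$ thus costs no more than the optimum of $(P)$, and gives every commodity $K$ edge-disjoint paths with at most $168L^4$ hops. For tight designs, the integrality of the arc totals is automatic.

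**Corollary 1.** *A tight design that satisfies all Benders cuts contains $K$ edge-disjoint $od$-paths with at most $12L^3$ edges each.*

*Proof.* A flow of value $K$ sends one unit forward and nothing backward on each edge of an $od$-cut with $K$ edges. Hence $X$ is integer. Every arc of $D$ leaves a node set that no arc of $D$ enters, so $D$ is acyclic. □

### 3.3 Lower bound

We now show that the bounds of Proposition 1 and Corollary 1 cannot be replaced by $O(L)$. We use a variant of the grid with which Garg et al. (1997) separate fractional from integer multicommodity flows. Its recursive use is in the spirit of the constructions of graphs without independent transversals (Szabó and Tardos, 2006).

For $c\ge1$, we define a digraph $\Gamma_c$ as follows.

- Draw two rows, directed from left to right, and $2c$ columns, directed from top to bottom.
- Let both rows start at a node $u$ and end at a node $u'$. For $i=1,\dots,c$, let columns $2i-1$ and $2i$ start at a node $v_i$ and end at a node $v_i'$.
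- Replace each of the $4c$ intersections by a *crossing arc*. Its tail receives the two entering arcs, and its head emits the two leaving arcs.
- Add a *left arc* into $u$, a *right arc* out of $u'$, a *top arc* into each $v_i$ and a *bottom arc* out of each $v_i'$. Their other ends will be specified below.

The nodes $u$, $v_i$ and the heads of the crossing arcs are *forks*. There are $5c+1$ of them. The nodes $u'$, $v_i'$ and the tails of the crossing arcs are *joins*. The arcs of the rows and columns, other than the crossing arcs, are *segments*. Each segment goes from a fork to a join. Two segments leave each fork, and two enter each join.

The digraph $\Gamma_c$ is drawn without crossings in a rectangle, with the left, right, top and bottom arcs ending on the corresponding sides. A left-to-right path and a top-to-bottom path must therefore share a node. Every node has degree 3, so

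$$
\text{a left-to-right path and a top-to-bottom path of $\Gamma_c$ always share an arc.} \tag{4}
$$

Let $N_k=8^{2^k-1}$, so that $N_0=1$ and $N_{k+1}=8N_k^2$.

**Lemma 4.** *For each $k\ge0$ there is an acyclic unit flow $D_k$, of value $n_k\le N_k$, with each arc labelled heavy or light and with no two parallel light arcs, such that:*

*(i) some weighted family of $od$-paths puts total weight exactly 1 on every arc, and each of its paths has at most 2 heavy arcs and at most $N_k$ light arcs;*

*(ii) every partition of the arcs into $od$-paths contains a path that starts with a heavy arc and has at least $k+1$ heavy arcs.*

*Proof.* Let $D_0$ be a single heavy arc $(o,d)$. Given $D_k$, let $c$ be the number of its heavy arcs that leave $o$. By (ii), $1\le c\le n_k$.

Take a copy $D^*$ of $D_k$. For each of the $n_k$ arcs $e$ of $D^*$ that enter $d$, take a further copy $D^e$ of $D_k$ and a copy $\Gamma^e$ of $\Gamma_c$. All copies of $D_k$ share $o$ and $d$. Connect $\Gamma^e$ as follows.

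- Move the head of $e$ from $d$ to $u$, so that $e$ becomes the left arc.
- Move the tail of the $i$-th heavy arc of $D^e$ leaving $o$ to $v_i'$, so that these $c$ heavy arcs become the bottom arcs.
- Let the top arcs start at $o$, and let the right arc end at $d$. These arcs, the segments and the crossing arcs are light.
- Add a heavy arc from $o$ to every fork, and a heavy arc from every join to $d$.

The result is $D_{k+1}$. Each node of $\Gamma^e$ has indegree and outdegree 2, and no two light arcs are parallel. The digraph is acyclic, since arcs between different parts go from $D^*$ to $\Gamma^e$ or from $\Gamma^e$ to $D^e$. Its value is

$$
n_{k+1}=n_k+n_k(n_k+5c+1)\le8n_k^2\le N_{k+1}.
$$

To prove (i), start from the weighted paths of all copies of $D_k$. Split each path of $D^*$ that ends with $e$ into two paths of half the weight. Continue them along the two rows of $\Gamma^e$ and then along its right arc. Likewise, split each path of $D^e$ that starts with the $i$-th bottom arc. Precede its two halves by the $i$-th top arc and by columns $2i-1$ and $2i$, respectively. No path gains a heavy arc. Each gains at most $\max(4c+2,6)\le6N_k$ light arcs, so it has at most $7N_k\le N_{k+1}$ of them.

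The segments now have weight $1/2$, the new heavy arcs have weight 0, and all other arcs have weight 1. For each segment $(y,z)$, add the path $o,y,z,d$ through the new heavy arcs, with weight $1/2$. This brings every arc to weight 1.

To prove (ii), consider a partition of $D_{k+1}$ into $od$-paths. The initial parts of its paths give a partition of $D^*$, and their final parts give a partition of each $D^e$. By induction, some path $P$ starts with a heavy arc and has at least $k+1$ heavy arcs in $D^*$. Let $e$ be its last arc in $D^*$. All arcs that leave $\Gamma^e$ are heavy, except the right arc. So either $P$ has at least $k+2$ heavy arcs and we are done, or $P$ crosses $\Gamma^e$ from left to right.

In the second case, induction applied to $D^e$ gives a path $P'$ that uses a bottom arc of $\Gamma^e$ and has at least $k+1$ heavy arcs in $D^e$. It differs from $P$, so it does not enter $\Gamma^e$ by the left arc. By (4), it does not enter by a top arc either. Hence it starts with a heavy arc from $o$ to a fork, and has at least $k+2$ heavy arcs. □

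**Proposition 2.** *For $K\ge2$ and $L\ge6$,*

$$
h_a(K,L)\ \ge\ \lfloor L/3\rfloor\,\log_2\log_8\min(K,L).
$$

*This holds even if only tight designs are considered.*

*Proof.* Let $k$ be the largest integer with $N_k\le\min(K,L/3)$. Then $8^{2^{k+1}}=8N_{k+1}>\min(K,L)$, so $k+1>\log_2\log_8\min(K,L)$.

Replace each heavy arc of $D_k$ by a directed path with $\lfloor L/3\rfloor\ge2$ arcs, and add $K-n_k$ new $od$-paths with two arcs each. The underlying graph is simple, and we take all of it as the design. The paths of Lemma 4(i) now have at most $2L/3+N_k\le L$ arcs. Hence the design belongs to $\mathcal Z_a$.

Take a topological order that starts with $o$ and ends with $d$. Each proper nonempty initial segment defines an $od$-cut with exactly $K$ edges, all directed forward. Every edge lies in such a cut, so the design is tight. Each of $K$ edge-disjoint $od$-paths must cross each of these cuts exactly once. Together they therefore use every edge, in its forward direction. By Lemma 4(ii), one of them has at least $(k+1)\lfloor L/3\rfloor$ edges. □

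## 4. Continuous flows

We now consider $(P')$. For $L\le3$ we have $\mathcal Z_c=\mathcal Z_i$ (Botton et al., 2013), so the first case of interest is $L=4$.

### 4.1 Four hops

Fix a design of $\mathcal Z_c$ for $L=4$. Let $S$ and $T$ be the sets of neighbours of $o$ and of $d$ in the design, excluding $o$ and $d$. They may intersect. An arc is *inner* if neither of its ends is $o$ or $d$.

**Lemma 5.** *The design contains an acyclic unit flow $F$ of value $K$ whose inner arcs are divided into classes 1, 2, 3, 4 so that:*

*(i) an inner arc has class 1 if and only if its head is not in $T$, and class 4 if and only if its tail is not in $S$;*

*(ii) each node is the tail of at most one arc of class 1, and of at most two arcs of classes 1 and 2 together;*

*(iii) each node is the head of at most one arc of class 4, and of at most two arcs of classes 3 and 4 together;*

*(iv) if $F$ visits $v\in S$ then it contains $(o,v)$, and if it visits $v\in T$ then it contains $(v,d)$.*

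*Proof.* Shorten the walks of a feasible flow to paths. An inner arc of such a path is either its second arc, or the third of its four arcs. For an inner arc $a$, let $p_a$ and $q_a$ be the total weights of these two uses. The sum of $p_a$ over the arcs leaving $v$ is at most 1, and is 0 if $v\notin S$. The sum of $q_a$ over the arcs entering $v$ is at most 1, and is 0 if $v\notin T$.

Keep the inner arcs with $p_a+q_a>0$. Also keep all arcs of the design that leave $o$ or enter $d$. Define classes 1 and 4 by (i). Arcs of class 1 have $q_a=0$ and arcs of class 4 have $p_a=0$, so these classes are disjoint. Put any other inner arc in class 2 if $p_a\ge q_a$, and in class 3 otherwise.

The flow leaving a node is then at most 1 on class 1, and at most 2 on classes 1 and 2 together. The symmetric bounds hold for the flow entering a node on classes 4 and 3. On each side of a node these bounds concern nested sets of arcs, so they can be expressed as integer capacities on auxiliary arcs. By flow integrality, some 0–1 flow $F$ of value $K$ satisfies (ii) and (iii).

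Choose such an $F$ with the fewest arcs. It is acyclic, and in particular uses no edge in both directions. If it visited $v\in S$ without using $(o,v)$, we could replace a path of $F$ from $o$ to $v$ by this single arc. The same argument applies to $T$, which proves (iv). □

**Proposition 3.** *For every $K$, we have $h_c(K,4)\le10$.*

*Proof.* We pair the arcs of $F$ at each node $v\ne o,d$ that it visits.

- If $v\notin S\cup T$, pair them arbitrarily.
- If $v\in S\setminus T$, pair $(o,v)$ with the leaving arc of class 1, if there is one. Pair the rest arbitrarily.
- If $v\in T\setminus S$, pair the entering arc of class 4, if there is one, with $(v,d)$. Pair the rest arbitrarily.
- If $v\in S\cap T$, then by (iv) the same number $r$ of inner arcs enter and leave $v$. For $r=0$, pair $(o,v)$ with $(v,d)$. For $r=1$, pair $(o,v)$ with the leaving inner arc, and the entering inner arc with $(v,d)$.
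- If $v\in S\cap T$ and $r\ge2$, call $v$ a *switch*. Reserve two entering inner arcs, including all those of classes 3 and 4. Reserve two leaving inner arcs, including all those of classes 1 and 2. Pair the unreserved inner arcs with each other.

Whenever two inner arcs have been paired, the class increases. In the first three cases this holds because the inner arcs entering a node outside $T$ have class 1, and those leaving a node outside $S$ have class 4. At a switch, the class passes from $\{1,2\}$ to $\{3,4\}$.

Call a maximal sequence of paired inner arcs a *link*. It has at most four arcs. A link either starts with an arc reserved at its tail or is preceded by an arc from $o$. It either ends with an arc reserved at its head or is followed by an arc to $d$.

Make two links adjacent if they start at the same switch or end at the same switch. This graph is the union of two matchings, so it has a proper colouring in red and blue. Complete the pairing at each switch $v$ as follows:

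- $(o,v)$ is followed by the red link that starts at $v$;
- the red link that ends at $v$ is followed by the blue link that starts at $v$;
- the blue link that ends at $v$ is followed by $(v,d)$.

This partitions $F$ into $K$ paths. One link follows another only when the first is red and the second is blue. Each path therefore has at most two links, and at most $1+4+4+1=10$ arcs. □

All these steps take polynomial time. Although the maximum number of edge-disjoint paths with at most four edges is APX-hard to compute (Bley and Neto, 2010), one can thus find in polynomial time at least that many edge-disjoint paths with at most ten edges.

### 4.2 Five hops or more

**Proposition 4.** *For $L\ge5$,*

$$
\frac{KL}{10}\ \le\ L+\Big\lfloor\frac{K-1}{2}\Big\rfloor(L-4)\ \le\ h_c(K,L)\ \le\ KL .
$$

*Proof.* The first inequality follows from $L-4\ge L/5$, and the last one is (2).

Let $j=\lfloor(K-1)/2\rfloor$ and $M=L+j(L-4)$. Take a path $o=v_0,v_1,\dots,v_M=d$, and call $v_{2+i(L-4)}$ a *station* for $i=1,\dots,j$. For each station add two *side nodes*, each adjacent to that station, to $o$ and to $d$. If $K$ is even, also add an $od$-path with two edges, carrying one unit of flow. Both $o$ and $d$ have degree $K$.

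The stations divide the long path into $j+1$ pieces. Send one unit along each piece. When a piece starts at a station, its unit arrives from $o$ in two halves through the side nodes. When it ends at a station, its unit leaves for $d$ in the same way. These routes have exactly $L$ edges. Also send $1/2$ along $o,z,d$ for each side node $z$. The flow has value $K$ and satisfies (1), so the design belongs to $\mathcal Z_c$.

Any $K$ edge-disjoint $od$-paths use all edges at $o$ and at $d$. At a side node they use an even number of edges, so they do not use the edge to the station. One of the paths is therefore $v_0,v_1,\dots,v_M$. □

**Corollary 2.** *For fixed $L$, the guarantee $h_c(K,L)$ is bounded in $K$ if and only if $L\le4$. The guarantee $h_a(K,L)$ is bounded in $K$ for every $L$.*

The example in Proposition 4 sends flow both ways along some edges. We finally show that forbidding this, or even forbidding all cycles, is no substitute for integer arc totals.

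**Proposition 5.** *For $L=6$ and each odd $K\ge5$, there is a solution of $(P')$ with acyclic, half-integer arc totals in whose design any $K$ edge-disjoint $od$-paths include one with $(K-1)/2$ edges.*

*Proof.* Write $K=2n+3$. Take nodes $a_i,b_i,v_i$ for $1\le i\le n$, and put $a_0=v_0=o$ and $b_{n+1}=v_{n+1}=d$. A *channel* has the edges

$$
oa_i,\ a_iv_i,\ v_ib_i,\ b_id\quad(1\le i\le n),\qquad v_iv_{i+1},\ a_ib_{i+1}\quad(0\le i\le n).
$$

Send $1/2$ along $o,a_i,b_{i+1},d$ for $0\le i\le n$. Also send $1/2$ along $o,a_i,v_i,v_{i+1},v_{i+2},b_{i+2},d$ for $-1\le i\le n$. Here a node with index below 1 is read as $o$, a node with index above $n$ is read as $d$, and repetitions are dropped. This flow is acyclic, respects the unit capacities and has value $n+3/2$. The design consists of two channels that share only $o$ and $d$.

Among $K$ edge-disjoint $od$-paths, at least $n+2$ lie in the same channel. For $0\le i\le n$, the set $\{o\}\cup\{a_l,b_l,v_l:1\le l\le i\}$ defines a cut of that channel with exactly $n+2$ edges, so all of them are used. Thus all edges of the channel other than $a_iv_i$ and $v_ib_i$ are used. Since $a_i$ and $b_i$ have degree 3, the edges $a_iv_i$ and $v_ib_i$ are not used. Hence $v_0,v_1,\dots,v_{n+1}$ is one of the paths. □
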